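# On the Norm and the Rank of Best Nonnegative Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $V$ be a nonnegative matrix and let $W\ge0$ and $H\ge0$, of inner dimension $r$, minimize $\|V-WH\|_F$. Catral, Han, Neumann, and Plemmons showed that if the Lagrange multipliers vanish and the factors have full rank, then $\|WH\|_2\le\|V\|_2$ and the range of $WH$ lies in that of $V$. We ask what happens without these assumptions. The norm inequality is **reversed**: every minimizer satisfies $\|WH\|_2\ge\|V\|_2$, and when the bipartite graph of $V$ is connected, equality holds exactly when the multipliers vanish. Over matrices of all sizes, the worst ratio $\|WH\|_2/\|V\|_2$ has order exactly $\sqrt r$. For each fixed $1\le p\le\infty$, the worst ratio of Schatten $p$-norms is $r^{|1/2-1/p|+o(1)}$. Finally, we give positive semidefinite nonnegative matrices of rank $O(\log^6r)$ for which **every** optimal product $WH$ has rank $r^{1-o(1)}$.

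## 1 Introduction

For a nonnegative matrix $V\in\mathbb R^{m,n}$ and an integer $1\le r\le\min\{m,n\}$, the *nonnegative matrix factorization* (NNMF) *problem* of Paatero and Tapper [12] and Lee and Seung [8] is

$$\min\ \tfrac12\|V-WH\|_F^2\quad\text{subject to}\quad 0\le W\in\mathbb R^{m,r},\quad 0\le H\in\mathbb R^{r,n}.\tag{1.1}$$

The feasible products form a closed set, so the minimum is attained. We call a global minimizer $(W,H)$ a *solution* and its product $WH$ a *best approximation* to $V$. We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_{S_p}$ for the Schatten $p$-norm, that is, the $\ell_p$ norm of the singular values.

Without the sign constraints, the best approximation is a truncated singular value decomposition. It has the same spectral norm as $V$, and neither its rank nor any of its Schatten norms exceeds that of $V$. Catral, Han, Neumann, and Plemmons [4, (2.8)–(2.9)] obtained the analogous statements

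$$\mathcal R(WH)\subseteq\mathcal R(V)\qquad\text{and}\qquad\|WH\|_2\le\|V\|_2\tag{1.2}$$

for (1.1), where $\mathcal R$ denotes the range. Their introduction announces the inequality for solutions in general, but the derivation assumes zero Lagrange multipliers and factors of full rank. Ho, Van Dooren, and Blondel [7, Theorems 3.2 and 3.3] later proved that $\|WH\|_F\le\|V\|_F$ at every stationary point, and presented this as a generalization of the inequality in [4]. It is also known that the *factor* $W$ in a shortest exact factorization may have to have larger rank than $V$; see Gillis and Glineur [6]. We know of no study of (1.2) itself for nonzero multipliers. This suggests three questions.

**Question 1.** *For which solutions is $\|WH\|_2\le\|V\|_2$?*

**Question 2.** *By how much can a norm of a best approximation exceed the same norm of $V$?*

**Question 3.** *Is the rank of a best approximation bounded in terms of the rank of $V$, say by a polynomial?*

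Let $\kappa_p(r)$ be the supremum of $\|WH\|_{S_p}/\|V\|_{S_p}$ over all nonzero nonnegative matrices $V$, of any size, and all solutions of (1.1). Our answers are as follows.

**THEOREM 1.1**

(a) *Every solution satisfies $\|WH\|_2\ge\|V\|_2$. If the bipartite graph of $V$ is connected, then equality holds if and only if all the Lagrange multipliers vanish.*

(b) *As $r\to\infty$,*
$$\Big(\frac{3\sqrt3}{16}-o(1)\Big)\sqrt r\ \le\ \kappa_\infty(r)\ \le\ \frac{1+\sqrt r}{2}.$$

(c) *For each fixed $1\le p\le\infty$, we have $\kappa_p(r)=r^{|1/2-1/p|+o(1)}$ as $r\to\infty$. The Frobenius norm is the only Schatten norm for which $\kappa_p$ is bounded.*

(d) *For all large $r$ there is a positive semidefinite nonnegative matrix of rank $O(\log^6r)$ whose best approximations all have rank $r^{1-o(1)}$.*

The lower bounds concern global minimizers, so no choice of algorithm avoids them. Such minimizers are NP-hard to compute even for $r=2$ (Vandaele [14]), and our proofs do not identify them. We show instead that a feasible product of small norm must lose to some other feasible product.

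In Section 2 we derive (a) and all the upper bounds. In Section 3 we complete (b) with a positive definite doubly stochastic matrix of very large order. In Section 4 we show that, for each $\varepsilon>0$, the spectral norm ratio can exceed $n^{1/2-\varepsilon}$ for symmetric $(0,1)$-matrices of order $n$, and we deduce (c) for $p\ge2$. In Section 5 we prove (d) and the rest of (c).

## 2 What the Kuhn–Tucker Conditions Imply

Inequalities between matrices or vectors are entrywise, $\langle A,B\rangle=\operatorname{tr}(A^TB)$, and logarithms are natural. Put $X=WH$. The Lagrange multipliers of (1.1) are

$$\nu=(X-V)H^T\qquad\text{and}\qquad\mu=W^T(X-V).$$

A feasible pair is *stationary* if

$$\nu\ge0,\qquad\mu\ge0,\qquad\nu\circ W=0,\qquad\mu\circ H=0,\tag{2.1}$$

where $\circ$ is the entrywise product. Every solution is stationary. We define the *gain* of $X$ by

$$\Phi(X)=\|V\|_F^2-\|V-X\|_F^2=2\langle V,X\rangle-\|X\|_F^2,$$

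and we let $F(r)$ be the gain of a best approximation.

Write $X=\sum_{k=1}^r\tau_ku_kv_k^T$, where the $k$-th term is the product of the $k$-th column of $W$ and the $k$-th row of $H$, and $u_k,v_k$ are nonnegative unit vectors. The terms have nonnegative inner products. Hence, as in Fawzi and Parrilo [5],

$$\sum_k\tau_k^2\le\|X\|_F^2\qquad\text{and}\qquad\sum_k\tau_k\le\sqrt r\,\|X\|_F.\tag{2.2}$$

**LEMMA 2.1** *Let $(W,H)$ be stationary.*

(i) *For every $k$, $\tau_ku_k^T(V-X)v_k=0$. Hence $\langle V,X\rangle=\|X\|_F^2=\Phi(X)$.*

(ii) *For every $k$, $\tau_ku_k\le Vv_k$ and $\tau_kv_k\le V^Tu_k$. Hence $\tau_k\le\|V\|_2$.*

(iii) *If $(W,H)$ is a solution, then $\tau_k\ge u^T(V-X)v$ for every $k$ and all nonnegative unit vectors $u,v$.*

**Proof:** If $\tau_k>0$, then (2.1) says that $Vv_k=Xv_k$ on the support of $u_k$. This gives (i). Since $Xv_k\ge\tau_ku_k$ and $Vv_k\ge0$, it also gives the first inequality in (ii). The second follows by transposition.

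For (iii), we may assume that $\tau=u^T(V-X)v>0$. By (i), deleting the $k$-th term lowers the gain by exactly $\tau_k^2$. The deletion does not decrease any entry of the residual, so adding $\tau uv^T$ afterwards raises the gain by at least $\tau^2$. Optimality gives $\tau\le\tau_k$. □

For a matrix $A$, put $\hat A=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$. We call $V$ *connected* if its bipartite graph is connected, that is, if $\hat V$ is irreducible. We use the Perron–Frobenius theory as presented in [1].

**THEOREM 2.2** *Let $V$ be connected and let $(W,H)$ be stationary with $WH\ne0$. Then $\|WH\|_2\ge\|V\|_2$, with equality if and only if $\nu=0$ and $\mu=0$. For a solution, the inequality holds for every $V\ge0$.*

**Proof:** Suppose that $z=\begin{bmatrix}a\\b\end{bmatrix}\ge0$ is an eigenvector of $\hat X$ for an eigenvalue $s>0$. Then $b=H^TW^Ta/s$ and $a=WHb/s$, so that

$$sz-\hat Vz=\begin{bmatrix}(X-V)b\\(X-V)^Ta\end{bmatrix}=\frac1s\begin{bmatrix}\nu W^Ta\\ \mu^THb\end{bmatrix}\ge0.\tag{2.3}$$

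Let $y\ge0$ be an eigenvector of $\hat V$ for the eigenvalue $\|V\|_2$. Then

$$(s-\|V\|_2)\,y^Tz=y^T(sz-\hat Vz)\ge0.\tag{2.4}$$

If $V$ is connected, then $y>0$, and taking $s=\|X\|_2$ proves the inequality. Equality holds exactly when the vector in (2.3) is zero, which is the case if $\nu$ and $\mu$ vanish. Conversely, if that vector is zero, then $a^T\nu=0$ and $\mu b=0$. Irreducibility and $\hat Vz\le sz$ force $z>0$. Hence $\nu=0$ and $\mu=0$.

Now let $V\ne0$ be arbitrary and let $(W,H)$ be a solution. Take $y=\begin{bmatrix}u\\v\end{bmatrix}$, where $u,v$ are nonnegative leading unit singular vectors of $V$. If $u^TXv=0$, then Lemma 2.1(iii) gives $\|X\|_2\ge\tau_1\ge\|V\|_2$. Otherwise the support of $y$ meets a nonzero irreducible diagonal block of $\hat X$. Let $s\le\|X\|_2$ be the Perron root of this block and $z$ its Perron vector, extended by zeros. Then $y^Tz>0$, and (2.4) gives $s\ge\|V\|_2$. □

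This proves Theorem 1.1(a). For connected $V$, the inequality in (1.2) can therefore hold only as an equality. Moreover, the hypothesis $\nu=0$, $\mu=0$ in the symmetry theorems of [4, Section 4] is then equivalent to the single equation $\|WH\|_2=\|V\|_2$.

**EXAMPLE 1** Let $r=2$ and

$$V=\begin{bmatrix}2&1&0\\1&2&1\\0&1&2\end{bmatrix},$$

with eigenvalues $2$ and $2\pm\sqrt2$. The feasible product $V-\operatorname{diag}(1,0,1)$ has squared error $2$. If a solution had zero multipliers, then $(V-X)X^T=0$ and $X^T(V-X)=0$, so $X$ would be a sum of terms of the singular value decomposition of $V$. A squared error of at most $2$ allows only the term belonging to $2-\sqrt2$ to be omitted. But then $X_{13}=-(2-\sqrt2)/4<0$. Thus every solution has $\|WH\|_2>\|V\|_2$.

The effect is also visible in the last example of [4]. There $\|V\|_2=6$, while every row sum of the computed matrix $W_3H_3$ exceeds $6$.

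We turn to upper bounds. The next argument is a truncated form of [7, Theorem 3.2].

**THEOREM 2.3** *Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $V$, and let $(W,H)$ be stationary. Then*

$$\|X\|_F^2\le\sum_{i\le r}\sigma_i^2,\qquad\|X\|_2\le\frac{1+\sqrt r}{2}\|V\|_2,\qquad\|X\|_{S_p}\le r^{|1/2-1/p|}\|V\|_{S_p}\quad(1\le p\le\infty).$$

**Proof:** Let $s_1\ge\dots\ge s_r$ be the leading singular values of $X$. Lemma 2.1(i) and von Neumann's trace inequality give $\sum_{i\le r}s_i^2\le\sum_{i\le r}\sigma_is_i$. The first claim follows by the Cauchy–Schwarz inequality. Completing squares instead gives

$$(s_1-\sigma_1/2)^2\le\sum_{i\le r}(s_i-\sigma_i/2)^2\le\tfrac14\sum_{i\le r}\sigma_i^2\le\tfrac14r\sigma_1^2,$$

which is the second claim. For $p\ge2$, the first claim and Hölder's inequality give $\|X\|_{S_p}\le\|X\|_F\le r^{1/2-1/p}\|V\|_{S_p}$. For $p\le2$, they give $\|X\|_{S_p}\le r^{1/p-1/2}\|X\|_F\le r^{1/p-1/2}\|V\|_{S_p}$. □

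**EXAMPLE 2** Let $N$ be the incidence matrix of a projective plane of order $q$, and let $J$ be the matrix of ones. Take $r=q^2+q+1$, $V=I_r$, $W=N/(2q+1)$, and $H=N^T$. Since $NN^T=qI+J$, we find that

$$\nu=\frac{q+1}{2q+1}(J-N)\qquad\text{and}\qquad\mu=\frac{\nu^T}{2q+1}.$$

So the pair is stationary, and

$$\|WH\|_2=\frac{(q+1)^2}{2q+1}=\frac{1+\sqrt r}{2}-O(1/q).$$

The constant $1/2$ in Theorem 2.3 is thus sharp for stationary points. This pair is far from being a solution, however. The remaining sections deal with solutions.

## 3 When V Is a Kronecker Power

Given a large $r$, put

$$d=\lfloor\sqrt{r/3}\rfloor,\qquad q=3d,\qquad\rho=\tfrac34,\qquad V=\Big(\rho I_q+\frac{1-\rho}{q}J\Big)^{\otimes d}.\tag{3.1}$$

This matrix has order $n=q^d$. It is entrywise positive, positive definite, and doubly stochastic, so $\|V\|_2=1$. Each Kronecker factor is generated via a Soules basis in the sense of [4, Section 5], so the best approximations to a single factor all have norm $1$. The power behaves very differently.

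**THEOREM 3.1** *Every best approximation $X$ to the matrix (3.1) satisfies*

$$\|X\|_2=\frac{3\sqrt3}{16}\sqrt r+O(r^{3/8}).$$

*The same formula holds for the average row sum of $X$.*

We index coordinates by $x\in\{1,\dots,q\}^d$ and let $e$ be the constant positive unit vector. Expanding the Kronecker power gives $V=\sum_{j=0}^d\rho^jP_j$, where the $P_j$ are mutually orthogonal projections. Here $P_0=ee^T$. The projection $P_1$ has rank $d(q-1)$, and its range consists of the vectors

$$g(x)=\sum_{i=1}^d\gamma_i(x_i),\qquad\text{where }\sum_{a=1}^q\gamma_i(a)=0\text{ for each }i.\tag{3.2}$$

We need a variant, for large alphabets, of the level-one inequalities of Boolean analysis; see [11].

**LEMMA 3.2** *For all nonnegative unit vectors $u,v$,*

$$u^TP_1v\le q\,(e^Tu)(e^Tv)+\sqrt{2/q}.$$

**Proof:** Let $g$ be as in (3.2), scaled so that $\sum_{i,a}\gamma_i(a)^2=1$. Equivalently, $\|g\|_2^2=n/q$. Put $h(x)=\sum_{i<j}\gamma_i(x_i)\gamma_j(x_j)$. The summands of $h$ are orthogonal, so $\|h\|_2^2\le n/(2q^2)$. At each $x$ we have $g^2\le1+2h$, and therefore

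$$g\le\tfrac12(1+g^2)\le1+h.$$

Since $u\ge0$, it follows that $u^Tg\le\sqrt n\,e^Tu+\sqrt n/(\sqrt2\,q)$. Maximizing over $g$ gives

$$\|P_1u\|_2\le\sqrt q\,e^Tu+\eta,\qquad\eta=(2q)^{-1/2},$$

and the same holds for $v$. The numbers $\alpha=\|P_1u\|_2$ and $\beta=\|P_1v\|_2$ lie in $[0,1]$. Hence

$$u^TP_1v\le\alpha\beta\le(\alpha-\eta)_+(\beta-\eta)_++2\eta\le q\,(e^Tu)(e^Tv)+2\eta.\qquad\square$$

**Proof of Theorem 3.1:** The orthogonal projection onto the vectors that depend only on $x_i$ is a sum of $q$ nonnegative matrices of rank one. These $d$ projections add up to $dP_0+P_1$. Since $dq\le r$, the matrix $\rho^2(dP_0+P_1)$ is a feasible product. Computing its gain, we obtain

$$F(r)\ge2\rho^2\big(d+\rho d(q-1)\big)-\rho^4\big(d^2+d(q-1)\big)=4\rho^4d^2+O(d).\tag{3.3}$$

Now let $X$ be a best approximation, and put

$$K=e^TXe,\qquad Y=(I-P_0)X(I-P_0),\qquad Z=X-KP_0-Y.$$

Then $K$ is the average row sum of $X$. The matrix $Y$ has rank at most $r$. If $y_1,\dots,y_r$ are its leading singular values, then

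$$\|X\|_F^2=K^2+\sum_iy_i^2+\|Z\|_F^2.$$

By Theorem 2.3, $\|X\|_F\le\sqrt r$. Hence $K=O(d)$ and, by (2.2), $\sum_k\tau_k\le r$. Applying Lemma 3.2 to each term of $X$ gives

$$\langle P_1,X\rangle\le qK+O(d^{3/2}).$$

Write $V=P_0+\rho(1-\rho)P_1+R$. Then $R$ is symmetric, $Re=0$, and $\|R\|_2=\rho^2$, so $\langle R,X\rangle=\langle R,Y\rangle\le\rho^2\sum_iy_i$. As $\rho(1-\rho)q=\rho^2d$, we get

$$\langle V,X\rangle\le\rho^2dK+\rho^2\sum_iy_i+O(d^{3/2}).$$

Consequently

$$F(r)\le\rho^4(d^2+r)-(K-\rho^2d)^2-\sum_{i=1}^r(y_i-\rho^2)^2-\|Z\|_F^2+O(d^{3/2}).$$

Since $r=3d^2+O(d)$, comparison with (3.3) shows that each of the three subtracted quantities is $O(d^{3/2})$. Thus $K=\frac9{16}d+O(d^{3/4})$, while $\|Y\|_2$ and $\|Z\|_2$ are $O(d^{3/4})$. Both assertions follow from $d=\sqrt{r/3}+O(1)$. □

Together with Theorem 2.3, this proves Theorem 1.1(b).

## 4 When V Is Generated Via a BCH Code

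The ratio in Theorem 3.1 is smaller than $\log n$, whereas Theorem 2.3 permits $(1+\sqrt n)/2$. We now show that the exponent $1/2$ is also correct in terms of the order of the matrix.

Fix an integer $t\ge2$. Let $\mathbb F$ be a field of characteristic two with $D+1$ elements, and put $n=(D+1)^t$. For nonzero $x\in\mathbb F$, let $\Pi_x$ be the permutation matrix of translation by $\gamma(x)=(x,x^3,\dots,x^{2t-1})$ on $\mathbb F^t$. Then $A=\sum_{x\ne0}\Pi_x$ is a symmetric $(0,1)$-matrix of order $n$ with $D$ ones in each row.

**THEOREM 4.1** *There is a constant $c=c(t)>0$ such that, for every sufficiently large $D$, there is an $r\le n$ for which every best approximation $X$ to $A$ satisfies*

$$\|X\|_2\ge c\,n^{\frac12-\frac3{2t}}\|A\|_2.$$

We work with $V=A/\sqrt D$, whose rows are unit vectors, and again write $e$ for the constant positive unit vector. We use two classical facts; see [10, Chapter 9].

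* *The BCH bound:* no nonempty set of at most $2t$ of the vectors $\gamma(x)$, $x\neq0$, has sum zero.
* *The Carlitz–Uchiyama bound:* if $f\in\mathbb F[x]$ has odd degree $k$, then $\big|\sum_{x\in\mathbb F}(-1)^{\operatorname{Tr}f(x)}\big|\le(k-1)\sqrt{|\mathbb F|}$.

The eigenvalues of $A$ are the sums $\sum_{x\ne0}(-1)^{\operatorname{Tr}f(x)}$ with $f(x)=\sum_{i=1}^tc_ix^{2i-1}$. Hence, for large $D$,

$$Ve=\sqrt D\,e\qquad\text{and}\qquad\|Vw\|_2\le2t\|w\|_2\quad\text{for }w\perp e.\tag{4.1}$$

The next lemma says that approximate eigenvectors of $V$ are spread out. Its method, testing against a polynomial in $V$ with small entries, follows Brooks and Lindenstrauss [3].

**LEMMA 4.2** *There is a $\delta=\delta(t)\in(0,1)$ such that, for all large $D$, every unit vector $w$ with $\|w\|_1^2\le\delta D^{(t-1)/2}$ satisfies $\|Vw-\lambda w\|_2\ge\delta$ for all real $\lambda$.*

**Proof:** Let $A_j$ be the sum of all products of $j$ distinct matrices $\Pi_x$. By the BCH bound, $A_j$ is a $(0,1)$-matrix for $j\le t$. Since $\Pi_x^2=I$,

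$$AA_j=(j+1)A_{j+1}+(D-j+1)A_{j-1}.$$

Therefore $B_j=j!\,D^{-j/2}A_j$ equals $p_j(V)$, where

$$p_0=1,\qquad p_1(z)=z,\qquad p_{j+1}(z)=zp_j(z)-j\,\frac{D-j+1}{D}\,p_{j-1}(z).$$

As $D\to\infty$, the polynomial $p_j$ tends to the Hermite polynomial $h_j$ given by $h_0=1$, $h_1=z$, and $h_{j+1}=zh_j-jh_{j-1}$. This recurrence shows that $h_{t-1}$ and $h_t$ have no common zero.

If the lemma fails, then along some sequence $D\to\infty$ there are unit vectors $w$ and numbers $\lambda$ with

$$\|w\|_1^2=o(D^{(t-1)/2})\qquad\text{and}\qquad\|Vw-\lambda w\|_2\to0.$$

Put $w_0=(I-ee^T)w$. Since $(e^Tw)^2\le\|w\|_1^2/n\to0$, we have $\|w_0\|_2\to1$. The projection commutes with $V$, so $\|Vw_0-\lambda w_0\|_2\to0$. By (4.1), $\lambda$ is bounded, and we may assume that $\lambda\to\lambda_*$. Using (4.1) again, we obtain $w_0^TB_jw_0\to h_j(\lambda_*)$ for $j\le t$.

On the other hand, $B_j$ is symmetric with constant row sums. So $(I-ee^T)B_j(I-ee^T)$ is obtained by subtracting from every entry of $B_j$ the average entry. This gives

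$$|w_0^TB_jw_0|\le j!\,D^{-j/2}\|w\|_1^2\to0\qquad\text{for }j=t-1,\ t.$$

Thus $\lambda_*$ is a common zero of $h_{t-1}$ and $h_t$, a contradiction. □

The idea now is that a best approximation of small norm has localized terms. By Lemma 4.2, multiplication by $V$ improves these terms, and a random sample of the improved terms has a larger gain per term. This can happen only a bounded number of times. The sampling step, here and in Section 5, is Maurey's empirical method [13].

**Proof of Theorem 4.1:** Put $\Lambda=4t^2+1$. By (4.1) and Theorem 2.3,

$$F(r)\le\Lambda r\qquad\text{for }r\ge D.\tag{4.2}$$

Fix a power of two $C\ge128\Lambda^3/\delta^2$ and an integer $N>8\Lambda/\delta^2$, and let $c=\delta/(32C^N)$. For large $D$, the numbers $r_j=n/C^j$, $1\le j\le N+1$, are integers not smaller than $D$.

We claim that if $r=r_j$ with $j\le N$ admits a best approximation $X$ to $V$ with $\|X\|_2\le c\sqrt n/D$, then

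$$\frac{F(r_{j+1})}{r_{j+1}}\ge\frac{F(r_j)}{r_j}+\frac{\delta^2}{8}.\tag{4.3}$$

By (4.2), this inequality cannot hold for all $j\le N$. So for some $j$, every best approximation has $\|X\|_2/\|V\|_2>c\sqrt n/D^{3/2}$. As $D\le n^{1/t}$, the claim implies the theorem. We prove the claim in three steps.

*Step 1: the terms are localized.* Since $\|X\|_F^2\le\Lambda r\le n/4$, some row of $X$ has length at most $1/2$. Apply Lemma 2.1(iii), with $u$ the corresponding coordinate vector and $v^T$ the corresponding row of $V$. This gives $\tau_k\ge1/2$ for all $k$. By Lemma 2.1(ii),

$$v_kv_k^T\le4\tau_k^2v_kv_k^T\le4V(\tau_ku_kv_k^T),$$

and similarly $u_ku_k^T\le4V(\tau_kv_ku_k^T)$. List the vectors $u_k$ and $v_k$ together as $w_1,\dots,w_{2r}$. Then

$$S:=\frac1{2r}\sum_iw_iw_i^T\le\frac2r\,V(X+X^T).\tag{4.4}$$

For large $D$ we have $\sqrt{n/D}\le2D^{(t-1)/2}$, and so

$$\frac1r\sum_k\big(\|u_k\|_1^2+\|v_k\|_1^2\big)=2n\,e^TSe\le\frac{8n}{r}\sqrt D\,\|X\|_2\le\frac\delta2D^{(t-1)/2}.$$

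Hence $\|u_k\|_1^2+\|v_k\|_1^2\le\delta D^{(t-1)/2}$ for at least $r/2$ indices $k$. As $\|u_k+v_k\|_2^2\ge2$, Lemma 4.2 applies to $(u_k+v_k)/\|u_k+v_k\|_2$ for each of these indices.

*Step 2: the terms can be improved.* Put $\lambda_k=u_k^TVv_k$. Then

$$\begin{aligned}\|Vu_k\|_2^2+\|Vv_k\|_2^2-2\lambda_k^2&=\|Vu_k-\lambda_kv_k\|_2^2+\|Vv_k-\lambda_ku_k\|_2^2\\&\ge\tfrac12\|(V-\lambda_kI)(u_k+v_k)\|_2^2.\end{aligned}$$

The last quantity is at least $\delta^2$ for the indices found in Step 1. Moreover, $F(r)=\sum_k\tau_k\lambda_k$ and $\sum_k\tau_k^2\le F(r)$, so the Cauchy–Schwarz inequality gives $\sum_k\lambda_k^2\ge F(r)$. It follows that

$$\theta:=\frac1{2r}\sum_i\|Vw_i\|_2^2\ge\frac{F(r)}r+\frac{\delta^2}4.$$

*Step 3: sampling.* We have $D\|X\|_2\le c\sqrt n\le\sqrt r$. By (4.1), both $\|V^2X\|_F$ and $\|V^2X^T\|_F$ are at most

$$D\|X\|_2+4t^2\|X\|_F\le\Lambda^{3/2}\sqrt r.$$

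Multiplying (4.4) by $V\ge0$ therefore gives $\|VS\|_F^2\le16\Lambda^3/r$.

Let $Y$ be the sum of $r'=r/C$ independent uniform draws from the nonnegative rank one matrices $Vw_iw_i^T$. One draw has mean $VS$, and

$$\langle V,Vw_iw_i^T\rangle=\|Vw_iw_i^T\|_F^2=\|Vw_i\|_2^2.$$

Hence

$$F(r')\ge\mathbb E\,\Phi(Y)=r'\theta-r'(r'-1)\|VS\|_F^2\ge r'\Big(\theta-\frac{\delta^2}8\Big),$$

which proves (4.3). □

To pass from these values of $r$ to all values, we append a multiple of the identity.

**LEMMA 4.3** *Let $V\ge0$ be any nonzero matrix, let $\lambda=2\|V\|_2$, and let $s\ge1$. If $X$ is a best approximation to $V$ with $r$ terms, then $X\oplus\lambda I_s$ is a best approximation to $V\oplus\lambda I_s$ with $r+s$ terms.*

**Proof:** Take any best approximation to $V\oplus\lambda I_s$ with $r+s$ terms. Let $\xi_k$ and $\zeta_k$ be the Frobenius norms of the upper left and lower right blocks of its $k$-th term. By Lemma 2.1(ii), we may order the terms so that $\xi_1\le\dots\le\xi_{r+s}\le\lambda$. We bound the gain block by block.

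Deleting the first $s$ terms shows that the upper left block contributes at most $F(r)+\lambda\sum_{k\le s}\xi_k$, where $F$ refers to $V$.

The norms of the two off-diagonal blocks of the $k$-th term have product $\xi_k\zeta_k$. By (2.2), the off-diagonal blocks therefore contribute at most $-2\sum_k\xi_k\zeta_k$.

The contribution $g$ of the lower right block satisfies $g\le\lambda^2s$ and, by (2.2), also $g\le\sum_k(2\lambda\zeta_k-\zeta_k^2)$. Combining these bounds with weights $1-\epsilon$ and $\epsilon=\xi_s/\lambda$ gives

$$g-2\sum_k\xi_k\zeta_k\le(1-\epsilon)\lambda^2s+\sum_k\big[2(\xi_s-\xi_k)\zeta_k-\epsilon\zeta_k^2\big].$$

For $k>s$ the bracket is nonpositive. For $k\le s$ it is zero if $\epsilon=0$, and otherwise it is at most $(\xi_s-\xi_k)^2/\epsilon\le\lambda(\xi_s-\xi_k)$. So the right side is at most $\lambda^2s-\lambda\sum_{k\le s}\xi_k$.

The total gain is thus at most $F(r)+\lambda^2s$, and $X\oplus\lambda I_s$ attains this value. □

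**COROLLARY 4.4** *For each fixed $2\le p\le\infty$, $\kappa_p(r)=r^{1/2-1/p+o(1)}$.*

**Proof:** Fix $t$. Given a large $r$, choose $\mathbb F$ so that $n\le r<2^tn$. Let $r_0\le n$ be the inner dimension supplied by Theorem 4.1, and apply Lemma 4.3 to $A$ with $s=r-r_0$ (appending nothing if $s=0$). The resulting matrix has order between $r$ and $2r$, so its Schatten $p$-norm is at most $2\|A\|_2(2r)^{1/p}$. It has a best approximation of spectral norm at least $cn^{1/2-3/(2t)}\|A\|_2$. Hence

$$\kappa_p(r)\ge c'(t)\,r^{\frac12-\frac1p-\frac3{2t}}$$

with $c'(t)>0$. Since $t$ is arbitrary, Theorem 2.3 completes the proof. □

## 5 When V Has Low Rank

We now consider Question 3. Given a large $r$, put $\ell=\log r$, $d=\lceil\ell^3\rceil$, and $\Omega=\{-1,1\}^d$. Thus

$$\ell/\sqrt d\to0\qquad\text{and}\qquad\log d=o(\ell).$$

Expectations over $\Omega$ and $\Omega^2$ are uniform. We identify a function $M$ on $\Omega^2$ with the matrix whose entries are $2^{-d}M(x,y)$, so that $\langle M,M'\rangle=\mathbb E\,[M(x,y)M'(x,y)]$. The function $(f\otimes g)(x,y)=f(x)g(y)$ then has Frobenius norm $\|f\|_{L^2}\|g\|_{L^2}$. The functions

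$$P_j(x,y)=\sum_{|S|=j}\ \prod_{i\in S}x_iy_i$$

are mutually orthogonal projections of ranks $\binom dj$. Define

$$V(x,y)=\frac12\Big(1+\frac{x^Ty}{\sqrt d}\Big)^2,\qquad\text{that is,}\qquad V=P_0+\frac{P_1}{\sqrt d}+\frac{P_2}{d}.\tag{5.1}$$

This matrix is nonnegative and positive semidefinite, of rank $1+d+\binom d2=O(\log^6r)$. Since $V(x,y)\le2d$, we also have $\|V\|_{S_1}=\operatorname{tr}V\le2d$.

**THEOREM 5.1** *Every best approximation $X$ to the matrix (5.1) satisfies*

$$\|X\|_{S_1}\ge r^{1/2-o(1)}\qquad\text{and}\qquad\operatorname{rank}X\ge r^{1-o(1)},$$

*where the $o(1)$ terms depend only on $r$.*

We first bound the optimal gain from below.

**LEMMA 5.2** *For the matrix (5.1), $F(r)\ge1+(2-o(1))\,\ell/\sqrt d$.*

**Proof:** Fix $\eta\in(0,1)$ and put

$$a=\sqrt{(1-\eta)\ell/d},\qquad w(x)=\prod_i(1+ax_i),\qquad R=\sqrt{r/d},\qquad u=\min\{w,R\}.$$

We have $\mathbb E(1+ax_1)^{1+\eta}=1+\frac12\eta(1+\eta)a^2+O(a^4)$ and $da^4\to0$. Hence

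$$\xi:=\mathbb E(w-u)\le R^{-\eta}\,\mathbb E\,w^{1+\eta}=O\big(d^{\eta/2}r^{-\eta^3/2}\big),$$

which tends to zero faster than any power of $1/d$.

For $z\in\Omega$, let $u_z(x)=u(z\circ x)$ and $w_z(x)=w(z\circ x)$. Put

$$M=\mathbb E_z\,u_z\otimes u_z\qquad\text{and}\qquad M'=\mathbb E_z\,w_z\otimes w_z=\sum_ja^{2j}P_j.$$

Then $0\le M\le M'$ and $\mathbb E(M'-M)\le2\xi$. Therefore

$$\langle V,M\rangle\ge1+a^2\sqrt d-4d\xi\qquad\text{and}\qquad\|M\|_F^2\le(1+a^4)^d\le\exp(\ell^2/d).$$

Let $Y$ be the average of $r$ independent copies of $u_z\otimes u_z$. Since $\mathbb Eu^2\le R$, the expected value of $\|Y\|_F^2$ is at most $\|M\|_F^2+R^2/r$. Thus the expected gain of $Y$ is at least

$$2+2a^2\sqrt d-8d\xi-\exp(\ell^2/d)-\frac1d=1+\big(2-2\eta-o(1)\big)\frac{\ell}{\sqrt d}.$$

As $\eta$ is arbitrary, the lemma follows. □

Call $f\ge0$ a *density* on $\Omega$ if $\mathbb Ef=1$, and put

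$$\beta(f)=\mathbb E[f(x)\,x]\in\mathbb R^d,\qquad\operatorname{Ent}f=\mathbb E[f\log f].$$

The next lemma says that two densities overlap strongly, after slight smoothing, if they have nearly the same large mean $\beta$ and nearly the least entropy compatible with it. Its coupling argument is modeled on the entropy formulation of reverse hypercontractivity; see [9].

**LEMMA 5.3** *For $0<\theta\le\frac12$, let $T(x,y)=\prod_i\big(1+(1-2\theta)x_iy_i\big)$. There is a constant $B=B(\theta)>0$ such that, in every dimension $d$ and for all densities $f,g$,*

$$\log\langle T,f\otimes g\rangle\ge\Big(B+\frac12-\theta\Big)\Big\|\frac{\beta(f)+\beta(g)}2\Big\|_2^2-B\,(\operatorname{Ent}f+\operatorname{Ent}g).\tag{5.2}$$

**Proof:** For $|z|\le1$, let $\phi(z)=\operatorname{Ent}(1+zx_1)=\sum_{k\ge1}\frac{z^{2k}}{2k(2k-1)}$. Since $\phi(1)=\log2$,

$$\frac{z^2}2+\frac{z^4}{12}\le\phi(z)\le\frac{z^2}2+\frac{z^4}5\le z^2.$$

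Given $a,b\in[-1,1]$, put $s=(a+b)/2$ and $h=(a-b)/2$. Then

$$\Delta:=\phi(a)+\phi(b)-s^2\ge h^2+s^4/6.$$

Let $\omega(i,j)=(1+(1-2\theta)ij)/4$ for $i,j\in\{-1,1\}$. We claim that, for a suitable $B=B(\theta)$, there is always a probability distribution $\pi$ on $\{-1,1\}^2$ with coordinate means $a$ and $b$ such that

$$L:=\sum_{i,j}\pi(i,j)\log\frac{\pi(i,j)}{\omega(i,j)}\le\Big(\frac12+\theta\Big)s^2+B\Delta.\tag{5.3}$$

If $|s|\le1-\theta$ and $|h|\le\theta$, take $\pi(i,i)=(1-\theta+is)/2$ and $\pi(i,-i)=(\theta+ih)/2$. Then

$$L=(1-\theta)\,\phi\Big(\frac s{1-\theta}\Big)+\theta\,\phi\Big(\frac h\theta\Big)\le\Big(\frac12+\theta\Big)s^2+\frac85s^4+\frac{h^2}\theta,$$

and $B\ge\max\{10,1/\theta\}$ suffices. Otherwise $\Delta\ge\min\{\theta^2,1/96\}$. In that case we take the product distribution, for which $L\le\log(2/\theta)$ because $\omega\ge\theta/2$. Enlarging $B$ proves (5.3).

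We now prove (5.2) by induction on $d$, the case $d=0$ being trivial. Let $a$ and $b$ be the first coordinates of $\beta(f)$ and $\beta(g)$. Write

$$f(i,x')=(1+ai)f_i(x')\qquad\text{and}\qquad g(j,y')=(1+bj)g_j(y'),$$

with densities $f_i,g_j$ in dimension $d-1$. If $T'$ is the analogue of $T$ in that dimension, then

$$\langle T,f\otimes g\rangle=\sum_{i,j}\omega(i,j)(1+ai)(1+bj)\langle T',f_i\otimes g_j\rangle.$$

Jensen's inequality with the weights $\pi$ gives

$$\log\langle T,f\otimes g\rangle\ge\phi(a)+\phi(b)-L+\sum_{i,j}\pi(i,j)\log\langle T',f_i\otimes g_j\rangle.$$

By (5.3) and $\Delta\ge0$,

$$\phi(a)+\phi(b)-L\ge\Big(B+\frac12-\theta\Big)s^2-B\big(\phi(a)+\phi(b)\big).$$

Apply the induction hypothesis to each logarithm in the sum. The $\pi$-average of $\operatorname{Ent}f_i$ is $\operatorname{Ent}f-\phi(a)$, and the $\pi$-average of $\beta(f_i)$ consists of the last $d-1$ coordinates of $\beta(f)$. The same holds for $g$. Convexity of $\|\cdot\|_2^2$ now yields (5.2). □

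**Proof of Theorem 5.1:** By Lemma 5.2, $\|X\|_F^2=F(r)\ge1$ for large $r$. Normalize $X$ by putting

$$Q=\frac X{\mathbb EX}=\sum_k\alpha_k\,f_k\otimes g_k.$$

Here there are at most $r$ terms, the $f_k$ and $g_k$ are densities, and the $\alpha_k>0$ sum to $1$. Lemma 2.1(i) gives $\langle V,Q\rangle=\sqrt{F(r)}\,\|Q\|_F$. Also $\|Q\|_F\ge\mathbb EQ=1$ and $\langle V,Q\rangle\le2d$. Hence

$$\|Q\|_F\le2d\qquad\text{and}\qquad\langle V,Q\rangle\ge1+(1-o(1))\,\ell/\sqrt d.\tag{5.4}$$

We first show that the contribution of $P_2$ to $\langle V,Q\rangle$ is negligible. Bonami's inequality ([2]; see also [11]) states that

$$\sum_j\epsilon^j\|P_jf\|_{L^2}^2\le\|f\|_{L^{1+\epsilon}}^2\qquad(0\le\epsilon\le1).$$

For a density, Jensen's inequality gives $\mathbb Ef^{1+\epsilon}\le(\mathbb Ef^2)^\epsilon$, and $\|f\|_{L^2}\ge1$. Taking $\epsilon=1/\ell$, we obtain $\|P_2f\|_{L^2}\le\ell\,\|f\|_{L^2}^{2/\ell}$. By concavity, (2.2), and (5.4),

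$$\langle P_2,Q\rangle\le\ell^2\Big(\sum_k\alpha_k\|f_k\|_{L^2}\|g_k\|_{L^2}\Big)^{2/\ell}\le\ell^2(2d\sqrt r)^{2/\ell}=O(\ell^2).$$

Since $\langle P_0,Q\rangle=1$ and $\ell^2/d=o(\ell/\sqrt d)$, it follows from (5.1) and (5.4) that

$$\sum_k\alpha_k\Big\|\frac{\beta(f_k)+\beta(g_k)}2\Big\|_2^2\ge\sum_k\alpha_k\,\beta(f_k)^T\beta(g_k)=\langle P_1,Q\rangle\ge(1-o(1))\,\ell.\tag{5.5}$$

Next we bound the entropies, by an argument familiar from Wyner's common information [15]. As $f_k\otimes g_k\le Q/\alpha_k$,

$$\begin{aligned}\sum_k\alpha_k(\operatorname{Ent}f_k+\operatorname{Ent}g_k)&\le\mathbb E[Q\log Q]+\sum_k\alpha_k\log\frac1{\alpha_k}\\&\le\log\|Q\|_F^2+\ell=(1+o(1))\,\ell.\end{aligned}\tag{5.6}$$

Fix $\theta\in(0,\frac12]$. The matrix $T=\sum_j(1-2\theta)^jP_j$ has spectral norm $1$, so $\|Q\|_{S_1}\ge\langle T,Q\rangle$. By concavity of the logarithm, Lemma 5.3, (5.5), and (5.6),

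$$\log\|Q\|_{S_1}\ge\sum_k\alpha_k\log\langle T,f_k\otimes g_k\rangle\ge\Big(\frac12-\theta-o(1)\Big)\ell.$$

Since $\theta$ is arbitrary and $\|Q\|_F\le2d=r^{o(1)}$, we conclude that

$$\sqrt{\operatorname{rank}X}\ \ge\ \frac{\|X\|_{S_1}}{\|X\|_F}\ =\ \frac{\|Q\|_{S_1}}{\|Q\|_F}\ \ge\ r^{1/2-o(1)}.$$

Both assertions follow, because $\|X\|_F\ge1$. □

**COROLLARY 5.4** *For each fixed $1\le p\le2$, $\kappa_p(r)=r^{1/p-1/2+o(1)}$.*

**Proof:** For the matrix (5.1), $\|V\|_{S_p}\le2d=r^{o(1)}$. A best approximation has rank at most $r$, so

$$\|X\|_{S_p}\ge r^{1/p-1}\|X\|_{S_1}\ge r^{1/p-1/2-o(1)}.$$

Theorem 2.3 supplies the upper bound. □

This completes the proof of Theorem 1.1.

We end with a question that our results leave open. The lower and upper limits of $\kappa_\infty(r)/\sqrt r$ lie between $3\sqrt3/16=0.3247\ldots$ and $1/2$. By Example 2, the upper bound cannot be improved from the Kuhn–Tucker conditions alone. Does $\kappa_\infty(r)/\sqrt r$ converge, and is its limit $3\sqrt3/16$?

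## References

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, Philadelphia, 1994.

[2] A. Bonami, Étude des coefficients de Fourier des fonctions de $L^p(G)$, *Ann. Inst. Fourier*, 20:335–402, 1970.

[3] S. Brooks and E. Lindenstrauss, Non-localization of eigenfunctions on large regular graphs, *Israel J. Math.*, 193:1–14, 2013.

[4] M. Catral, L. Han, M. Neumann, and R. J. Plemmons, On reduced rank nonnegative matrix factorization for symmetric nonnegative matrices, *Lin. Alg. Appl.*, 393:107–126, 2004.

[5] H. Fawzi and P. A. Parrilo, Lower bounds on nonnegative rank via nonnegative nuclear norms, arXiv:1210.6970, 2012.

[6] N. Gillis and F. Glineur, On the geometric interpretation of the nonnegative rank, *Lin. Alg. Appl.*, 437:2685–2712, 2012.

[7] N.-D. Ho, P. Van Dooren, and V. D. Blondel, Descent methods for nonnegative matrix factorization, arXiv:0801.3199, 2008.

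[8] D. D. Lee and H. S. Seung, Learning the parts of objects by non-negative matrix factorization, *Nature*, 401:788–791, 1999.

[9] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse, arXiv:1702.06260, 2017.

[10] F. J. MacWilliams and N. J. A. Sloane, *The Theory of Error-Correcting Codes*, North-Holland, Amsterdam, 1977.

[11] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[12] P. Paatero and U. Tapper, Positive matrix factorization: a non-negative factor model with optimal utilization of error estimates of data values, *Environmetrics*, 5:111–126, 1994.

[13] G. Pisier, Remarques sur un résultat non publié de B. Maurey, *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé 5, École Polytechnique, 1981.

[14] A. Vandaele, Strong NP-hardness of rank-2 nonnegative matrix factorization, arXiv:2610.21874, 2026.

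[15] A. D. Wyner, The common information of two dependent random variables, *IEEE Trans. Inform. Theory*, 21:163–179, 1975.
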